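\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\Vect}{Vect}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Rank Condition for Universal Approximation\\ by Equivariant Dynamical Systems}
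\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the flows of a family of smooth vector fields approximate all
other flows, together with their derivatives. The necessary and sufficient
condition has finite order: the Lie algebra of the family must attain every
second-order Taylor polynomial at each point (third-order in dimension one), and
every pair of velocities at each pair of points. No affine invariance or
coordinatewise activation is assumed, so the criterion remains available under
symmetry constraints. For any compact group of orthogonal transformations,
finite or continuous, the same condition on the orbit space yields uniform
approximation of equivariant flows modulo the group, and universal approximation
of invariant functions. Two random equivariant vector fields satisfy it almost
surely. Hence a residual network with two frozen layers, in which only the step
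sizes are trained, is universal. The proof uses a polynomial identity of
Razmyslov, by which Lie brackets generate multiplication by functions.
\end{abstract}

\section{Introduction}

Many quantities of scientific interest are unchanged when their inputs are
relabelled or rotated. A network respects such a symmetry if its hidden layers
are equivariant and its last layer is invariant. Equivariant layers may be
scarce, however, and one would like depth to make up for this. Regarding a
residual network as a controlled dynamical system, we arrive at a basic question:
which families of equivariant vector fields generate enough flows to approximate
every invariant function?

Li, Lin and Shen~\cite{LLS} gave sufficient conditions for transitive permutation
groups. They identified the main difficulty. The theory without
symmetry~\cite{LLS0} requires the family to be closed under affine changes of
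its input and output, and equivariance forbids this. Their substitute is a
supply of nonlinear functions applied to all coordinates at once. This device is
tied to permutations, and they point to continuous groups, such as rotations, as
a significant problem for architecture design.

The purpose of this paper is to dispense with structural assumptions of this
kind. We prove three results.
\begin{enumerate}
\item A Lie algebra of vector fields on any manifold is dense if and only if it
satisfies a rank condition involving two points and two derivatives, or three
derivatives in dimension one. This characterizes the control families whose
flows are universal in the smooth topology (Theorems~\ref{thm:lie}
and~\ref{thm:flow}).
\item For every closed subgroup $\sG\le O(n)$, the rank condition on the orbit
space implies universal approximation of $\sG$ invariant functions. Equivariant
flows are approximated uniformly modulo $\sG$, including at inputs with
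exceptional stabilizers (Theorem~\ref{thm:sym}).
\item For every such group, two vector fields suffice, and almost every pair in
an explicit finite-dimensional space will do (Theorem~\ref{thm:two}).
\end{enumerate}

Earlier approximation theorems for flows start from a large supply of controls.
The results of~\cite{LLS0,CLLS} assume forms of affine invariance. Cai and
Tai~\cite{CT} recently found a necessary and sufficient condition for one
nonlinear field accompanied by all affine fields. Cheng et al.~\cite{CLSL} treat
non-transitive permutation groups, using an affine invariant family on each
token. In geometric control, Agrachev and Caponigro~\cite{AC} allow the fields
to be multiplied by arbitrary smooth functions. Agrachev and
Sarychev~\cite{AS1,AS2} assume an approximation property of the Lie algebra,
which they verify for particular systems.

Much less is needed to interpolate finite data sets. A few explicit fields are
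enough~\cite{CLT}, and so is a generic pair~\cite{AS1}. Closest to our setting,
Agrachev and Letrouit~\cite{AL} proved that generic equivariant pairs interpolate
on the orbit space of a compact group, and they note that their result does not
address approximation. The gap is real: divergence-free flows interpolate any
finite data in dimension at least two, but cannot approximate a contraction. Our
results say that interpolation does imply approximation once second derivatives
are interpolated as well. To our knowledge, the first and third results are new
even for the trivial group.

The proof finds, inside the Lie algebra, a module over an algebra of functions.
This strategy is familiar in complex geometry~\cite{KK}, where the module is
built from special pairs of fields. Here it comes from a universal identity of
Razmyslov~\cite{Raz}, who used it to recover the functions on an affine variety
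from its vector fields. Our contribution is to turn this identity into an
approximation criterion, and to carry it across the singularities of an orbit
space.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the
results and their applications, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

We recall flow-based hypothesis spaces and the geometry of orbit spaces. The
following conventions are in force.
\begin{enumerate}
\item Manifolds are smooth, second countable and without boundary. They need not
be connected or compact.
\item $\Vect(M)$ is the space of smooth vector fields on $M$, with locally
uniform convergence of all derivatives. We write
$(\ad X)Y=[X,Y]=DY\,X-DX\,Y$.
\item The $k$-jet $j^k_pX$ is the Taylor polynomial of order $k$ of $X$ at $p$,
in a chart. The space of all such jets is $J^k_p$.
\end{enumerate}

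\subsection{Dynamical Hypothesis Spaces}

A \emph{control family} is a set $\Fcal=-\Fcal$ of complete, locally Lipschitz
vector fields. The time-$t$ flow of $\bm f$ is denoted by $\bm\phi(\bm f,t)$.

\begin{definition}[Attainable set]
The attainable set of $\Fcal$ is the group
\[
\Acal_\Fcal=\{\bm\phi(\bm f_k,t_k)\circ\cdots\circ\bm\phi(\bm f_1,t_1):
\bm f_i\in\Fcal,\ t_i\ge0,\ k\ge1\}.
\]
For a terminal function $\bm g$, the associated hypothesis space is
$\{\bm g\circ\bm\varphi:\bm\varphi\in\Acal_\Fcal\}$.
\end{definition}

If $\Fcal$ is smooth, $\Lie(\Fcal)$ is the Lie algebra it generates. We write
$\Lcal(\Fcal)\supset\Lie(\Fcal)$ for the Lie algebra generated by the pullbacks
$\bm\varphi^*\bm f=(D\bm\varphi)^{-1}\bm f\circ\bm\varphi$, where
$\bm f\in\Fcal$ and $\bm\varphi\in\Acal_\Fcal$. For a possibly nonsmooth family
on $\R^n$, let $\Fcal^\infty$ be the set of smooth fields that are locally
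uniform limits of linear combinations from $\Fcal$. For ReLU layers, averaging
over the bias produces such fields.

\begin{definition}[Smooth UAP]
Let $\Dcal(M)$ be the set of time-one maps of smooth, compactly supported,
time-dependent vector fields on $M$. A smooth control family has the
\emph{smooth universal approximation property} if every element of $\Dcal(M)$ is
a limit of elements of $\Acal_\Fcal$, locally uniformly with all derivatives.
\end{definition}

For compact $M$, the set $\Dcal(M)$ is the identity component of the
diffeomorphism group.

\subsection{Groups and Orbit Spaces}

Let $\sG\le O(n)$ be a closed subgroup. A function $\bm F$ is \emph{invariant} if
$\bm F(\fg\bm x)=\bm F(\bm x)$, and a field $X$ is \emph{equivariant} if
$X(\fg\bm x)=\fg X(\bm x)$, for all $\fg\in\sG$. We define $\Dcal_\sG$ in the
same way as $\Dcal(\R^n)$, using equivariant fields only. The following facts are
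standard; see~\cite[Chapter~2]{DK} and~\cite{Sch}.

\begin{itemize}
\item[(O1)] Sorting points by the conjugacy class of their stabilizer divides
$\R^n$ into finitely many invariant submanifolds, called strata. The quotient of
a stratum by $\sG$ is a manifold, onto which the stratum submerses. Let
$\Sigma_m$ be the union of the strata with $m$-dimensional quotient, and put
\[
B_m=\Sigma_m/\sG,\qquad Z_m=\Sigma_0\cup\dots\cup\Sigma_m .
\]
The closure of a stratum in $\Sigma_m$ adds only points of $Z_{m-1}$. Thus $Z_m$
is closed and $B_m$ is an $m$-dimensional manifold.
\item[(O2)] Let $d$ be the largest index with $\Sigma_d\neq\emptyset$, that is,
the dimension of the orbit space. Then $\Sigma_d$ is open and has full measure.
For every open ball $\Omega$ centered at $0$, the quotient
$(\Omega\cap\Sigma_d)/\sG$ is connected.
\item[(O3)] A smooth equivariant field $X$ is tangent to the strata and projects
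to a field $\bar X$ on each $B_m$. Projection preserves brackets, and $\bar X$
vanishes at an orbit exactly when $X$ is tangent to it. A compactly supported
field on $B_d$, possibly time-dependent, lifts to a smooth equivariant field
supported over its support.
\item[(O4)] The invariant polynomials have finitely many generators $\pi_i$. The
mapping $\bm\pi=(\pi_i)$ separates orbits and induces an immersion of each $B_m$.
\end{itemize}

For example, if $\sG$ is the full permutation group, $\Sigma_m$ consists of the
vectors with exactly $m$ distinct coordinates. If $O(k)$ acts on symmetric
matrices by conjugation, $\Sigma_m$ consists of the matrices with exactly $m$
distinct eigenvalues.

\section{Main Results}\label{sec:main}

We begin on a general manifold, since this is the form in which the criterion
will be applied to each $B_m$.

\subsection{A Necessary and Sufficient Condition for Approximation}

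\begin{definition}[Rank condition]
Let $M$ have dimension $m\ge1$. Put $\kappa=2$ if $m\ge2$, and $\kappa=3$ if
$m=1$. A Lie algebra $\Lcal\subset\Vect(M)$ satisfies the \emph{rank condition}
if
\begin{itemize}
\item[(R1)] for every $p$, the map $X\mapsto j^\kappa_pX$ sends $\Lcal$ onto
$J^\kappa_p$;
\item[(R2)] for all $p\ne q$, the map $X\mapsto(X(p),X(q))$ sends $\Lcal$ onto
$T_pM\oplus T_qM$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:lie}
A Lie subalgebra of $\Vect(M)$ is dense if and only if it satisfies the rank
condition.
\end{theorem}

\begin{theorem}\label{thm:flow}
A smooth control family $\Fcal$ on $M$ has the smooth UAP if and only if
$\Lcal(\Fcal)$ satisfies the rank condition. In particular, it is sufficient
that $\Lie(\Fcal)$ satisfy it. If $M$ and $\Fcal$ are real analytic, the
condition on $\Lie(\Fcal)$ is also necessary.
\end{theorem}

The Chow--Rashevskii theorem decides whether one point can be steered by
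computing the rank of a set of brackets. Theorem~\ref{thm:flow} does the same for
steering all points at once.

\begin{example}\label{ex:sharp}
Neither condition can be dropped, and $\kappa$ cannot be lowered. The
$\mathbb Z^m$-periodic fields on $\R^m$ satisfy (R1) but not (R2). The affine
fields satisfy (R2) and attain all $1$-jets. On the line, the span of
$\partial,x\partial,x^2\partial$ satisfies (R2) and attains all $2$-jets. None of
these Lie algebras is dense.
\end{example}

\subsection{Approximation under an Arbitrary Compact Symmetry}

\begin{definition}[$\sG$ rank condition]
A Lie algebra of smooth equivariant fields on $\R^n$ satisfies the \emph{$\sG$
rank condition} if its projection to $B_m$ satisfies the rank condition for
every $m\ge1$.
\end{definition}

\begin{theorem}\label{thm:sym}
Let $\sG\le O(n)$ be closed and let $\Fcal$ be a control family of Lipschitz
equivariant fields. Let $\Lcal$ be $\Lie(\Fcal^\infty)$ or, if $\Fcal$ is
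smooth, $\Lcal(\Fcal)$. Suppose that $\Lcal$ satisfies the $\sG$ rank condition.
Let $K\subset\R^n$ be compact and $\varepsilon>0$.
\begin{enumerate}
\item For every $\bm\Phi\in\Dcal_\sG$ there is $\bm\varphi\in\Acal_\Fcal$ with
\[
\sup_{\bm x\in K}\ \min_{\fg\in\sG}\,
|\bm\varphi(\bm x)-\fg\bm\Phi(\bm x)|\le\varepsilon .
\]
If $\sG$ is finite, one can achieve $\sup_K|\bm\varphi-\bm\Phi|\le\varepsilon$.
\item Suppose $d\ge2$. Let $\bm F,\bm g:\R^n\to\R^{n'}$ be continuous and
invariant, with $\bm F(K)\subset\bm g(\R^n)$. For every $p\in[1,\infty)$ there is
$\bm\varphi\in\Acal_\Fcal$ with
\[
\|\bm F-\bm g\circ\bm\varphi\|_{L^p(K)}\le\varepsilon .
\]
\end{enumerate}
If $\bm g$ is bounded, part 2 needs the rank condition only on some connected
open set $U\subset B_d$ whose preimage in $\R^n$ has full measure.
\end{theorem}

Part 2 is the $\sG$ universal approximation property studied in~\cite{LLS}, with
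the same range condition on the terminal function. The group need not be
transitive, finite, or made of permutations. Condition (R2) plays the role of
the requirement in~\cite{LLS} that the family resolve the group: it excludes
symmetries beyond the intended ones.

\begin{remark}
For smooth $\Fcal$, Theorem~\ref{thm:flow} shows that the $\sG$ rank condition
on $\Lcal(\Fcal)$ is equivalent to the smooth UAP on every $B_m$. We do not claim
that it is necessary for $L^p$ approximation. For continuous groups, part 1 does
not control motion along the orbits, which invariant functions cannot detect.
Our results give no bound on the depth.
\end{remark}

\subsection{Temporal Discretization}

If $\bm f$ is Lipschitz and equivariant, the Euler step
$\bm x\mapsto\bm x+\tau\bm f(\bm x)$ is equivariant, and its iterates converge to
the flow uniformly on compact sets. The same is then true of finite compositions
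of flows~\cite[Section~3.2]{LLS}. Hence Theorem~\ref{thm:sym} also holds for the
residual networks $\bm x_{j+1}=\bm x_j+\tau_j\bm f_j(\bm x_j)$ with
$\bm f_j\in\Fcal$.

\subsection{Applications}

\subsubsection{Two Frozen Layers}

Consider the finite-dimensional space of Lipschitz fields
\[
\Vcal_D=\{(1+|\bm x|^2)^{-D}\bm P(\bm x):
\bm P\text{ an equivariant polynomial field of degree}\le D\}.
\]

\begin{theorem}\label{thm:two}
For every closed $\sG\le O(n)$ there is $D_0$ with the following property. If
$D\ge D_0$, then for Lebesgue almost every $(\bm f_1,\bm f_2)\in\Vcal_D^2$ the
algebra $\Lie(\bm f_1,\bm f_2)$ satisfies the $\sG$ rank condition. Hence
Theorem~\ref{thm:sym} applies to $\Fcal=\{\pm\bm f_1,\pm\bm f_2\}$.
\end{theorem}

The pair is drawn once, and serves all targets, compact sets and tolerances. One
field cannot give part 1 of Theorem~\ref{thm:sym}, since its flows commute. With
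one additional coordinate, invariant functions are approximated uniformly.

\begin{corollary}\label{cor:uniform}
Let $\sG\le O(n)$ be closed and act trivially on the last coordinate of
$\R^{n+1}$. There are two Lipschitz equivariant fields $\bm f_1,\bm f_2$ on
$\R^{n+1}$ with the following property. Every continuous invariant
$F:\R^n\to\R$ is a locally uniform limit of the last output coordinates of
networks
\[
\bm z_0=(\bm x,0),\qquad
\bm z_{j+1}=\bm z_j+\tau_j\bm f_{1+(j\bmod 2)}(\bm z_j),
\]
in which only the depth and the scalars $\tau_j\in\R$ are chosen.
\end{corollary}

\subsubsection{Flows on Compact Manifolds}

On a compact state space, universality is also stable under perturbation.

\begin{corollary}\label{cor:closed}
Let $M$ be a compact manifold. For an open dense set of pairs in $\Vect(M)^2$,
the two flows generate a $C^\infty$-dense subgroup of the identity component of
the diffeomorphism group.
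\end{corollary}

Generic pairs were known to control one point~\cite{Lob} and finitely many
points~\cite{AS1,AL}.

\subsubsection{Affine Layers with One Nonlinearity}

Let $\Fcal$ consist of the affine fields on $\R^m$, $m\ge2$, and $\pm\bm\psi$
for one smooth Lipschitz field $\bm\psi$. The affine fields supply (R2) and all
$1$-jets. The algebra $\Lcal(\Fcal)$ contains all translates of $\bm\psi$. So the
homogeneous quadratic jets it attains at any point form a
$\mathfrak{gl}_m$-module containing every quadratic Taylor term of $\bm\psi$.

The homogeneous quadratic fields are the sum of two inequivalent irreducible
modules: the divergence-free ones, and those of the form $\ell(\bm x)\bm x$.
Hence (R1) holds if some quadratic term of $\bm\psi$ has nonzero divergence and
some quadratic term is not of the second form. These are the two conditions
isolated by Cai and Tai~\cite{CT}. Their theorem allows nonsmooth $\bm\psi$,
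while Theorem~\ref{thm:flow} gives convergence of all derivatives.

\section{Technical Details}\label{sec:proofs}

\subsection{Proof Outline}

The Stone--Weierstrass theorem needs products, and a Lie algebra appears to have
none. Lemma~\ref{lem:raz} supplies them. In each dimension, a certain fixed
combination of nested brackets of $X_1,\dots,X_l,Y$ always equals $wY$, where the
function $w$ depends only on the $2$-jets of the $X_i$. Every Lie algebra of
vector fields is therefore a module over the algebra generated by its functions
$w$. The rank condition makes this algebra dense, which proves
Theorem~\ref{thm:lie}.

The same bracket expression vanishes in all smaller dimensions. This lets us
correct an approximation on $B_m$ without disturbing the lower strata, and leads
to Theorem~\ref{thm:sym} by induction on $m$. Finally, a dimension count verifies
the rank condition for almost every pair.

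Throughout, $W_j$ ($j\ge-1$) denotes the fields on $\R^m$ whose coefficients are
homogeneous polynomials of degree $j+1$. We call $j$ the \emph{weight}. Note that
\[
[W_i,W_j]\subset W_{i+j},\qquad \dim W_{-1}=m,\qquad \dim W_0=m^2 ,
\]
where $W_j=0$ for $j<-1$.

\subsection{Multiplication through Lie Brackets}

The existence of the following polynomial, and its construction by way of
$\mathfrak{sl}_{m+1}$, go back to Razmyslov~\cite{Raz}. We give a proof because
we need the additional properties listed.

\begin{lemma}[Multiplication lemma]\label{lem:raz}
For each $m\ge1$ there are a multilinear polynomial $R_m$ in $l$ noncommuting
variables, and an $l$-linear form $\omega$ on $W_{-1}\oplus W_0\oplus W_1$, such
that:
\begin{enumerate}
\item On every $m$-dimensional manifold,
\begin{equation}\label{eq:mult}
R_m(\ad X_1,\dots,\ad X_l)\,Y=wY,\qquad
w(p)=\omega(j^2_pX_1,\dots,j^2_pX_l),
\end{equation}
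where the jets are taken in any chart centered at $p$.
\item $\omega(V_1,\dots,V_l)\ne0$ for some tuple with $V_1\in W_1$.
\item On manifolds of dimension less than $m$, $R_m(\ad X_1,\dots,\ad X_l)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=m^2+2m$. Call a multilinear polynomial \emph{block alternating} if its
variables are partitioned into blocks of exactly $s$, and it is alternating in
each block.

\paragraph{Step 1.}
We construct a block alternating $P$ that does not vanish on the adjoint
representation of $L=\mathfrak{su}(m+1)$, a Lie algebra of dimension $s$. Take a
basis $e_i$ of $L$ that is orthonormal for minus the Killing form, and put
$A_i=\ad e_i$. These matrices are skew-symmetric and satisfy
$\tr(A_iA_j)=-\delta_{ij}$. The complexification of $L$ is simple, so by
Burnside's theorem the products of the $A_i$ span $\operatorname{End}(L)$.

Consider the polynomial
\[
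\sum_{\sigma}\operatorname{sgn}(\sigma)\,
z_0x_{\sigma(1)}z_1\cdots x_{\sigma(s)}z_s .
\]
At $x_j=A_j$ and $z_i=v_iu_{i+1}^{\top}$ it equals
$\det(u_i^\top A_jv_i)_{i,j=1}^s\,v_0u_{s+1}^\top$. This is nonzero for suitable
vectors, because the $A_j$ are linearly independent. By linearity, the value is
also nonzero for some choice of each $z_i$ as a product of $A_j$'s. Replace the
factors in these products by distinct variables $y_1,\dots,y_r$. We obtain a
multilinear polynomial $f(x;y)$, alternating in $x$, such that
\[
C_I:=f(A_1,\dots,A_s;A_{i_1},\dots,A_{i_r})
\]
is nonzero for some $I=(i_1,\dots,i_r)$. Let $f^*$ be $f$ with every monomial
reversed. On skew-symmetric matrices, $f^*=(-1)^{s+r}f^\top$.

For a multilinear $h$ that is alternating in $x_1,\dots,x_s$, and two new
variables $a,b$, define
\[
D_{a,b}h=\sum_{i=1}^s h\big|_{x_i\mapsto[a,[b,x_i]]}.
\]
This is again multilinear and alternating in $x$. A linear map of $L$ acts as a
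derivation on the line $\Lambda^sL$ by its trace. Therefore
\begin{equation}\label{eq:trace}
D_{a,b}h=\tr(ab)\,h\quad\text{when all variables take values in }\ad L .
\end{equation}

Start from $f(x;a_{1,1},\dots,a_{r,1})\,f^*(x';b_{1,1},\dots,b_{r,1})$. Apply
$D_{a_{j,k},b_{j,k}}$ for all $1\le j\le r$ and $2\le k\le s$. Then
antisymmetrize in each block $(a_{j,1},\dots,a_{j,s})$ and each block
$(b_{j,1},\dots,b_{j,s})$. The result $P$ is block alternating, with $x$ and $x'$
as two further blocks.

Substitute $(A_1,\dots,A_s)$ for every block. By~\eqref{eq:trace}, permutations
$\sigma,\tau$ of the $j$-th $a$-block and $b$-block contribute the factor
$\prod_{k\ge2}\tr(A_{\sigma(k)}A_{\tau(k)})$. This is $(-1)^{s-1}$ if
$\sigma=\tau$, and zero otherwise. So the value of $P$ is
\[
\pm\big((s-1)!\big)^r\sum_I C_IC_I^\top\ne0 .
\]
Since $P$ is multilinear, it is also nonzero on the adjoint representation of
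$\mathfrak{sl}_{m+1}(\R)$, which has the same complexification as $L$.

\paragraph{Step 2.}
We evaluate $P(\ad X_1,\ad X_2,\dots)Y$ at the origin of $\R^m$. The value
depends on finitely many Taylor coefficients, so by multilinearity we may take
all arguments to be monomial fields $x^\alpha\partial_i$. The value is then zero
unless the fields within each block are distinct and all the weights add up to
$-1$.

Among $s$ distinct monomial fields, at most $m$ have weight $-1$ and at most
$m^2$ have weight $0$. At least $m$ therefore have weight $1$ or more. So each
block has total weight at least $0$. Equality requires exactly $m$ fields of
weight $1$ and none of higher weight. Since $Y$ has weight at least $-1$, a
nonzero value forces equality in every block, and $Y\in W_{-1}$. Thus, for
arbitrary smooth fields,
\begin{equation}\label{eq:matrix}
\big(P(\ad X_1,\ad X_2,\dots)Y\big)(0)=E(j_0^2X_1,j_0^2X_2,\dots)\,Y(0),
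\end{equation}
where $E$ is multilinear with values in the $m\times m$ matrices. The same
formula holds at the center of any chart on an $m$-dimensional manifold.

The map $E$ is not zero. Indeed, the fields $\partial_i$, $x_i\partial_j$ and
$x_i\sum_kx_k\partial_k$ span a copy of $\mathfrak{sl}_{m+1}(\R)$, on which $P$
is nonzero by Step 1. In dimension $m'<m$, the same count gives each block
weight at least $s-m'^2-2m'>0$. So $P$ vanishes identically there.

\paragraph{Step 3.}
It remains to pass from matrices to scalars. By linear changes of coordinates
in~\eqref{eq:matrix}, the span of the values of $E$ is invariant under
conjugation. Hence it either consists of scalar matrices or contains all
traceless matrices. In the first case, which includes $m=1$, take $R_m=P$.

Otherwise $m\ge2$, and products of two values of $E$ span all matrices. There is
a multilinear polynomial $c$ whose values on $m\times m$ matrices are scalar and
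not all zero~\cite{For,Raz}. Take $R_m=c(PP,\dots,PP)$, with separate variables
in every copy of $P$.

In both cases parts 1 and 3 hold, and $\omega\ne0$. Choose monomial fields on
which $\omega$ is nonzero. Every copy of $E$ is then nonzero, so by Step 2 one of
these fields has weight $1$. Renumbering the variables gives part 2.
\end{proof}

\subsection{Density of the Lie Algebra}

We first show that the rank condition propagates to all orders.

\begin{lemma}[Jet lemma]\label{lem:jets}
If $\Lcal$ satisfies the rank condition, then $X\mapsto(j^k_pX,j^k_qX)$ sends
$\Lcal$ onto $J^k_p\oplus J^k_q$ for all $k$ and all $p\ne q$.
\end{lemma}

\begin{proof}
Use a chart centered at $p$. For a subspace $\Scal\subset\Lcal$, let
$\gr_j\Scal\subset W_j$ consist of the weight-$j$ Taylor terms of those fields in
$\Scal$ that have no terms of lower weight. The space $\Scal$ attains all
$k$-jets at $p$ exactly when $\gr_j\Scal=W_j$ for all $j<k$. Also
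$[\gr_i\Lcal,\gr_j\Lcal]\subset\gr_{i+j}\Lcal$.

We recall why $[W_1,W_{a-1}]=W_a$ for $a\ge\kappa$. The left side is invariant
under linear changes of coordinates, and powers of linear forms span the
homogeneous polynomials. It is therefore enough to obtain $x_1^{a+1}\partial_1$
and, if $m\ge2$, $x_1^{a+1}\partial_2$. We have
\[
[x_1^2\partial_1,x_1^a\partial_1]=(a-2)x_1^{a+1}\partial_1,\qquad
[x_1^2\partial_1,x_1^a\partial_2]=a\,x_1^{a+1}\partial_2 .
\]
The remaining case $a=2$, $m\ge2$ follows from
\[
x_1^3\partial_1=[x_1^2\partial_2,x_1x_2\partial_1]
+2[x_1^2\partial_1,x_1x_2\partial_2].
\]
By (R1) and induction, $\gr_j\Lcal=W_j$ for every $j$.

Now let $\Scal_k=\{X\in\Lcal:j^k_qX=0\}$. Fields of $\Lcal$ whose lowest terms
represent bases of the quotients $W_j/\gr_j\Scal_k$ are linearly independent
modulo $\Scal_k$. Since $\Scal_k$ has finite codimension, $\gr_j\Scal_k=W_j$ for
all large $j$. Moreover $[\Scal_0,\Scal_k]\subset\Scal_k$, and
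$\gr_{-1}\Scal_0=W_{-1}$ by (R2). Hence
$[W_{-1},\gr_j\Scal_k]\subset\gr_{j-1}\Scal_k$. As $[W_{-1},W_j]=W_{j-1}$,
descending induction gives $\gr_j\Scal_k=W_j$ for every $j$.

So any $k$-jet at $p$ is attained together with the zero $k$-jet at $q$.
Exchanging $p$ and $q$ and adding completes the proof.
\end{proof}

For $X_1,\dots,X_l\in\Lcal$, we call the smooth function $w$ in~\eqref{eq:mult} a
\emph{multiplier} of $\Lcal$. It satisfies $w\Lcal\subset\Lcal$.

\begin{lemma}[Separation lemma]\label{lem:sep}
Let $\Lcal$ satisfy the rank condition. For $p\ne q$ there is a multiplier with
$w(p)\ne0$ and $w(q)=0$. For $0\ne v\in T_pM$ there is a multiplier with
$\partial_vw(p)\ne0$.
\end{lemma}

\begin{proof}
Take $V_1,\dots,V_l$ from Lemma~\ref{lem:raz}(2). By Lemma~\ref{lem:jets}, choose
$X_i\in\Lcal$ with $j_p^2X_i=V_i$ and $j^2_qX_i=0$. This proves the first claim.

For the second, choose $Q\in W_2$ with $\partial_vQ=V_1$. Replace $X_1$ by a
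field of $\Lcal$ with $j^3_pX_1=Q$. When we differentiate $w$ at $p$ by the
product rule, all terms but one contain the factor $j^2_pX_1=0$. Hence
$\partial_vw(p)=\omega(\partial_vQ,V_2,\dots,V_l)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lie}]
A continuous linear surjection onto a finite-dimensional space remains surjective
on any dense subspace. This proves necessity.

Conversely, assume the rank condition. Let $\mathcal W$ be the unital algebra
generated by the multipliers, so that $\mathcal W\Lcal\subset\Lcal$. Nachbin's
theorem~\cite{Nac} states that a unital subalgebra of $C^\infty(M)$ is dense if it
separates points and no nonzero tangent vector annihilates it. By
Lemma~\ref{lem:sep}, $\mathcal W$ is dense. The fields of $\Lcal$ span every
tangent space. So, by a partition of unity, each compactly supported field is a
finite sum $\sum h_iY_i$ with $h_i$ smooth and $Y_i\in\Lcal$. Approximating the
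$h_i$ from $\mathcal W$ shows that this field lies in the closure of $\Lcal$.
Compactly supported fields are dense in $\Vect(M)$, so $\Lcal$ is dense.
\end{proof}

\subsection{From Vector Fields to Flows}

Call a field $X$ \emph{$C^k$-realizable} if the following holds. Whenever
$t\in\R$ and $\bm\phi(X,t)$ is defined on a compact set, it is a $C^k$ limit of
elements of $\Acal_\Fcal$ near that set. Finite compositions of such flows can
then be approximated as well. The next lemma is standard; compare~\cite{AS1}
and~\cite[Lemma~3.3]{CT}.

\begin{lemma}\label{lem:real}
If $\Fcal$ is smooth, every field in the closure of $\Lcal(\Fcal)$ is
$C^k$-realizable for all $k$. If $\Fcal$ is a Lipschitz family on $\R^n$, every
field in $\Lie(\Fcal^\infty)$ is $C^0$-realizable.
\end{lemma}

\begin{proof}
The flows of $\bm f\in\Fcal$ lie in $\Acal_\Fcal$, and in the smooth case so do
those of the pullbacks $\bm\varphi^*\bm f$. Scalar multiples only rescale time.
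Sums, and brackets of smooth fields, are handled by the product formulas
\begin{align*}
\big(\bm\phi(X,t/N)\circ\bm\phi(Y,t/N)\big)^N&\longrightarrow\bm\phi(X+Y,t),\\
\big(\bm\phi(Y,-\tau)\circ\bm\phi(X,-\tau)\circ\bm\phi(Y,\tau)\circ
\bm\phi(X,\tau)\big)^N&\longrightarrow\bm\phi([X,Y],t),
\end{align*}
where $t\ge0$ and $\tau=\sqrt{t/N}$. Each step has error $o(1/N)$, so by
Gronwall's inequality these formulas hold uniformly on compact subsets of the
domain of the limit. Limits of fields are handled by continuous dependence of
the flow on the field.

For convergence in $C^k$, apply the same formulas to the lifted fields on the
bundle of $k$-jets of local parametrizations of $M$. Lifting preserves sums and
brackets, and the lifted flow records the $k$-jet of the original one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Suppose that $\Lcal(\Fcal)$ satisfies the rank condition. By
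Theorem~\ref{thm:lie} and Lemma~\ref{lem:real}, every smooth field is
$C^k$-realizable for all $k$. Freezing a time-dependent field on short time
intervals gives the smooth UAP.

Conversely, assume the smooth UAP. The closure $\overline\Lcal$ of
$\Lcal(\Fcal)$ is invariant under pullback by $\Acal_\Fcal$, and hence by
$\Dcal(M)$. Differentiating along flows, we get $[\bm f,Y]\in\overline\Lcal$ for
all $\bm f\in\Fcal$ and all compactly supported $Y$. No point is fixed by all of
$\Acal_\Fcal$. So near any $p$, some $\bm f\in\Fcal$ equals $\partial_1$ in a
suitable chart. For $Y$ supported near $p$, the fields $[\bm f,Y]=\partial_1Y$
attain every jet at $p$ and vanish at a given $q\ne p$. Thus $\overline\Lcal$
satisfies the rank condition, and so does its dense subspace $\Lcal(\Fcal)$.

Finally, let $M$ and $\Fcal$ be analytic. Let $\mathcal H$ consist of the
analytic fields whose $k$-jets at any two points, for any $k$, agree with those
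of some element of $\Lie(\Fcal)$. This is a Lie algebra containing $\Fcal$. For
$X\in\mathcal H$ and $\bm f\in\Fcal$, the jets of $\bm\phi(\bm f,t)^*X$ at two
given points are analytic in $t$. Their derivatives at $t=0$ are the jets of
$(\ad\bm f)^jX\in\mathcal H$. Hence $\bm\phi(\bm f,t)^*X\in\mathcal H$ for all
$t$. It follows that $\Lcal(\Fcal)\subset\mathcal H$, so the rank conditions for
$\Lcal(\Fcal)$ and $\Lie(\Fcal)$ coincide.
\end{proof}

\subsection{Approximation across the Strata}

For an equivariant field $X$, we measure its component normal to the orbits by
\[
|X|_{\bm x}=\operatorname{dist}\big(X(\bm x),T_{\bm x}(\sG\bm x)\big)
=\inf_{\xi}|X(\bm x)-\xi\bm x|,
\]
where $\xi$ ranges over the Lie algebra of $\sG$. This is an invariant, upper
semicontinuous function of $\bm x$. By (O3) it is a norm of the value of
$\bar X$ at the orbit of $\bm x$. For finite groups it equals $|X(\bm x)|$.

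\begin{proposition}\label{prop:strata}
Let $\Lcal$ satisfy the $\sG$ rank condition. For every smooth equivariant field
$X$, closed ball $K$ centered at $0$, and $\varepsilon>0$, there is $Y\in\Lcal$
with $|X-Y|_{\bm x}<\varepsilon$ on $K$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} We show that multipliers on $B_m$ tend to zero at the lower
strata. Fix $m\ge1$ and $X_1,\dots,X_l\in\Lcal$. Let
$T=R_m(\ad X_1,\dots,\ad X_l)$, acting on smooth equivariant fields on $\R^n$.
Let $w$ be the multiplier of $\bar X_1,\dots,\bar X_l$ on $B_m$. Regard it as an
invariant function on $Z_m$ by setting $w=0$ on $Z_{m-1}$. By (O3) and
Lemma~\ref{lem:raz}, every smooth equivariant $Y$ satisfies
\begin{equation}\label{eq:proj}
\overline{TY}=w\bar Y\quad\text{on each of }B_0,\dots,B_m .
\end{equation}
In particular, $\langle TY,\nabla u\rangle=w\langle Y,\nabla u\rangle$ on $Z_m$
for every smooth invariant function $u$.

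We claim that $w$ is continuous on $Z_m$. If $\sG$ fixes a unit vector $\bm e$,
take $Y=\bm e$ and $u=\langle\bm x,\bm e\rangle$. This gives
$w=\langle TY,\bm e\rangle$, which is continuous. Otherwise take
$Y(\bm x)=\bm x$ and $u=|\bm x|^2/2$, so that
\[
w(\bm x)=\langle TY(\bm x),\bm x\rangle/|\bm x|^2\qquad(\bm x\ne0).
\]
In this case $0\in Z_0$ and all equivariant fields vanish at $0$. Taking linear
parts at $0$ therefore preserves brackets. The identity commutes with all linear
fields, so $TY(\bm x)=O(|\bm x|^2)$. Hence $w(\bm x)\to0=w(0)$ as $\bm x\to0$,
and the claim follows.

By Lemma~\ref{lem:sep}, the multipliers separate the points of $B_m$ and have no
common zero there. Apply the Stone--Weierstrass theorem on the compact space
$(K\cap Z_m)/\sG$. It shows that every continuous invariant function on
$K\cap Z_m$ vanishing on $Z_{m-1}$ is a uniform limit of polynomials $a$ in the
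multipliers without constant term. For such an $a$ and $Y\in\Lcal$, repeated use
of~\eqref{eq:proj} gives a field in $\Lcal$ that projects to $a\bar Y$ on $B_m$
and to zero on $B_0,\dots,B_{m-1}$.

\medskip\noindent
\textbf{Step 2.} We prove the estimate on $K\cap Z_m$, for every $\varepsilon$,
by induction on $m$. For $m=0$ take $Y=0$, since $|X|_{\bm x}=0$ on $Z_0$.

Suppose that $Y\in\Lcal$ and that $V=X-Y$ satisfies $|V|_{\bm x}<\varepsilon/2$
on $K\cap Z_{m-1}$. By upper semicontinuity,
\[
C=\{\bm x\in K\cap Z_m:|V|_{\bm x}\ge\varepsilon/2\}
\]
is a compact invariant subset of $\Sigma_m$. Choose a smooth compactly supported
$\chi:B_m\to[0,1]$ equal to $1$ on $C/\sG$. Write
$\chi\bar V=\sum_ih_i\bar Y_i$, a finite sum with $Y_i\in\Lcal$ and with $h_i$
smooth and compactly supported on $B_m$.

By Step 1, approximate each $h_i$ on $K\cap Z_m$ by a polynomial $a_i$ in the
multipliers without constant term. Take $Y'\in\Lcal$ projecting to
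$\sum a_i\bar Y_i$ on $B_m$ and to zero on the lower strata. On $K\cap Z_{m-1}$
we have $|V-Y'|_{\bm x}=|V|_{\bm x}<\varepsilon/2$. On $K\cap\Sigma_m$,
\[
|V-Y'|_{\bm x}\le(1-\chi)|V|_{\bm x}+\sum_i|h_i-a_i|\,\max_K|Y_i|<\varepsilon
\]
if the $a_i$ are close enough to the $h_i$. So $Y+Y'$ completes the induction.
The case $m=d$ is the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\textbf{Part 1.} Let $\bm\Phi$ be generated by equivariant fields $X_t$,
$0\le t\le1$, with common Lipschitz constant $\Lambda$. Take a ball centered at
$0$ containing $K$ and all the supports. Let $K'$ be the concentric closed ball
with radius larger by $1$. By Proposition~\ref{prop:strata} and uniform
continuity in $t$, there is a piecewise constant family $Y_t\in\Lcal$ with
$|X_t-Y_t|_{\bm x}\le\delta$ on $K'$.

Let $\bm x(t)$ and $\bm y(t)$ be the trajectories of $X_t$ and $Y_t$ from a
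common point of $K$. The function $\rho(t)=\min_\fg|\bm x(t)-\fg\bm y(t)|$ is
locally Lipschitz. At a given time choose a minimizer $\fg$. Then
$\bm z=\fg\bm y$ is also a trajectory of $Y_t$, and at that time $\bm x-\bm z$ is
normal to the orbit at $\bm z$. So at almost every time for which
$\bm y\in K'$,
\[
\rho\dot\rho=\langle\bm x-\bm z,X_t(\bm x)-X_t(\bm z)\rangle
+\langle\bm x-\bm z,(X_t-Y_t)(\bm z)\rangle\le\Lambda\rho^2+\delta\rho .
\]
Hence $\rho\le\delta e^{\Lambda}$. Since $\big||\bm x|-|\bm y|\big|\le\rho$, the
trajectory $\bm y$ stays in $K'$ up to time $1$ when $\delta$ is small. By
Lemma~\ref{lem:real}, the time-one map of $Y_t$ is a uniform limit on $K$ of
elements of $\Acal_\Fcal$. This proves the first estimate. For finite $\sG$ the
same argument applies with $\rho=|\bm x-\bm y|$.

\medskip\noindent
\textbf{Part 2.} We shrink cells to points and then move the points, as
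in~\cite{LLS0,LLS}. We may assume that $K$ is invariant. Fix $\delta>0$. Since
$\Sigma_d$ is dense, there are finitely many $\bm y_j\in\Sigma_d$ such that each
value in $\bm F(K)$ is within $\delta$ of some $\bm g(\bm y_j)$. Let $\Omega$ be
an open ball centered at $0$ containing $K$ and the $\bm y_j$. By (O2),
$U=(\Omega\cap\Sigma_d)/\sG$ is a connected manifold of dimension $d\ge2$. We
regard $\bm F$ and $\bm g$ as functions on $U$.

Given $\eta>0$, Vitali's covering theorem provides finitely many disjoint closed
coordinate balls $D_i\subset U$ whose preimages cover $K$ up to measure $\eta$.
We may assume that each meets $K/\sG$ and that $\bm F$ varies by less than
$\delta$ on each. Choose distinct points $z_i\in U$, near suitable $\bm y_j$, with
$|\bm F-\bm g(z_i)|<3\delta$ on $D_i$.

Compactly supported isotopies of a connected manifold of dimension at least two
act transitively on tuples of distinct points. Choose one that moves the center
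of each $D_i$ to $z_i$, and precede it by one that shrinks each $D_i$ close to its
center. Lifting by (O3) gives $\bm\Phi\in\Dcal_\sG$ such that
$\bm\Phi(\Omega)=\Omega$ and $|\bm F-\bm g\circ\bm\Phi|<4\delta$ over every $D_i$.
Therefore
\[
\|\bm F-\bm g\circ\bm\Phi\|_{L^p(K)}^p\le(4\delta)^p|K|
+\eta\big(\sup_\Omega|\bm F|+\sup_\Omega|\bm g|\big)^p .
\]
As $\Omega$ does not depend on $\eta$, this is small if we choose first $\delta$
and then $\eta$. By part 1, and because $\bm g$ is continuous and invariant,
$\bm g\circ\bm\Phi$ is a uniform limit on $K$ of functions
$\bm g\circ\bm\varphi$ with $\bm\varphi\in\Acal_\Fcal$.

\medskip\noindent
\textbf{Bounded terminal functions.} Carry out the same construction in the given
set $U$, whose preimage is dense. By Theorem~\ref{thm:lie}, the projection of
$\Lcal$ is dense in $\Vect(U)$. So the isotopy is approximated on $\bigcup D_i$
by compositions of projected flows whose trajectories stay in a compact subset of
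$U$. The orbits are compact, so the corresponding flows in $\R^n$ exist over
$\bigcup D_i$. Lemma~\ref{lem:real} gives $\bm\varphi\in\Acal_\Fcal$ with
$|\bm F-\bm g\circ\bm\varphi|<5\delta$ there. The rest of $K$ has measure at most
$\eta$, and on it the error is at most $\sup_K|\bm F|+\sup|\bm g|$.
\end{proof}

\subsection{Verification of the Applications}

The following dimension count adapts the arguments of~\cite{Lob,AS1} to jets.

\begin{lemma}\label{lem:generic}
For each $m\ge1$ there is $r$ with the following property. Let $M$ have dimension
$m$, and let $\Vcal\subset\Vect(M)$ be a finite-dimensional space that attains all
pairs of $r$-jets at any two distinct points. Fix $X_1,X_2\in\Vect(M)$. Then for
almost every $(v_1,v_2)\in\Vcal^2$, the fields $Y_i=X_i+v_i$ generate a Lie
algebra satisfying the rank condition.
\end{lemma}

\begin{proof}
We use the following observation, in countably many charts. Let $N$ be a manifold
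with $\dim N<k$, and let $\Psi:N\times\R^a\to\R^k$ be smooth, with each
$\Psi(z,\cdot)$ affine and surjective. Then $\Psi^{-1}(0)$ is a manifold of
dimension less than $a$, so its projection to $\R^a$ is null. That is, for almost
every $\theta$, the map $\Psi(\cdot,\theta)$ has no zero.

Taking $\Psi=(Y_1(p),Y_2(p))$ shows that $Y_1$ and $Y_2$ almost surely have no
common zero, because $2m>m$.

Let $b=2\dim J^3_p$, $k=2m+b$ and $r=4k$. Fix a field $X$. Let $N$ consist of the
triples $(p,q,\lambda)$ such that $p\ne q$, the field $X$ vanishes at neither
point, and $\lambda$ is a unit linear form on $J^3_p\oplus J^3_q$. Then
$\dim N=k-1$. Define
\[
\Psi_i(p,q,\lambda;v)=\lambda\Big((j^3_p,j^3_q)\big((\ad X)^{4i}(X_2+v)\big)\Big),
\qquad 0\le i<k .
\]
In charts at $p$ and $q$ where $X=\partial_1$, the operator $\ad X$ is
differentiation in $x_1$. The $3$-jets of the fields $\partial_1^{4i}v$ involve
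disjoint sets of Taylor coefficients of $v$, all of order less than $r$. So
$\Psi$ is surjective in $v$. Consequently, for almost every $v$, the algebra
$\Lie(X,X_2+v)$ attains all pairs of $3$-jets at any two distinct points where
$X\ne0$.

Apply this with $X=Y_1+cY_2$ for $c=0,1,2$, using Fubini's theorem in the
coordinates $(v_1+cv_2,v_2)$. The exceptional sets are $\sigma$-compact, hence
measurable. At a point that is not a common zero, $Y_1+cY_2$ vanishes for at most
one $c$. So one of the three choices works at each pair of points, which gives
(R1) and (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Choose $r$ so that Lemma~\ref{lem:generic} applies for all $m\le n$. The gradients
$\nabla\pi_i$ are equivariant, hence tangent to the strata, and they are normal
to the orbits. Since $\bm\pi$ immerses $B_m$, their projections span each tangent
space of $B_m$.

Polynomials of degree at most $2r+1$ attain any $r$-jet at one point together
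with the zero $r$-jet at another. Indeed, one can use $\ell^{r+1}Q$ with
$\deg Q\le r$, where $\ell$ is an affine function vanishing at the second point
but not at the first. By (O4), the fields
\[
Q(\bm\pi)\nabla\pi_i,\qquad\deg Q\le2r+1,
\]
therefore span all pairs of $r$-jets at distinct points of $B_m$. Multiplication
by a smooth positive invariant function does not affect this. Let $D_0$ bound the
degrees of these fields. For $D\ge D_0$, apply Lemma~\ref{lem:generic} to the
projection of $\Vcal_D$ to each $B_m$, with $X_1=X_2=0$. Null sets have null
preimages under a linear surjection, and there are finitely many $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Take a pair from Theorem~\ref{thm:two} for the action on $\R^{n+1}$. On a given
ball, approximate $F$ by a polynomial and average over $\sG$, obtaining an
invariant polynomial $\tilde F$. Cut off the equivariant field
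$(0,\tilde F(\bm x))$ radially outside a much larger ball. Its time-one map
belongs to $\Dcal_\sG$ and sends $(\bm x,0)$ to $(\bm x,\tilde F(\bm x))$ on the
given ball. The last coordinate is invariant, so Theorem~\ref{thm:sym}(1) and
Euler discretization give the result. Steps with $\tau_j=0$ make the two fields
alternate.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
By Theorem~\ref{thm:flow}, it suffices to show that the pairs whose Lie algebra
satisfies the rank condition form an open dense set. Let $\bm\pi$ be an embedding
of $M$ in a Euclidean space. As above, the fields $Q(\bm\pi)\nabla\pi_i$ with
$\deg Q\le 2r+1$ span a space to which Lemma~\ref{lem:generic} applies. This
gives density.

For openness, fix a pair satisfying the rank condition. By compactness, finitely
many iterated brackets give (R1) everywhere, and they continue to do so for
nearby pairs. These brackets also give (R2) for nearby pairs whenever
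$0<\operatorname{dist}(p,q)<\delta$, for some $\delta>0$. Otherwise we could find
pairs converging to the given one, with failures at $p_j\ne q_j$, such that
$p_j,q_j\to p$ and $(q_j-p_j)/|q_j-p_j|\to v$ in a chart. As linear maps of the
coefficients of the chosen brackets,
\[
Y\mapsto\Big(Y(p_j),\frac{Y(q_j)-Y(p_j)}{|q_j-p_j|}\Big)
\quad\text{would converge to}\quad
Y\mapsto\big(Y(p),\partial_vY(p)\big).
\]
The limit is surjective by (R1), a contradiction. The pairs of points at distance
at least $\delta$ form a compact set. On it, finitely many further brackets give
(R2), again stably under perturbation.
\end{proof}

\end{document}
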